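# The Worst-Case Cost of Online D-Medians on a Directed Line

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted users arrive from left to right on a directed line. After each arrival we must report the optimal cost of serving them with $d$ servers, for every $d\le D$. For $N$ users, the online Monge technique of Bar-Noy, Golin and Zhang does this in $O(D)$ amortized and $O(D\log N)$ worst-case time per arrival.

We determine how far the worst-case bound can be improved. For polynomially bounded integer inputs, on a word RAM with $\Theta(\log N)$-bit words and polynomial address space, the optimal worst-case time per arrival is
$$\Theta\!\left(D\log\Big(2+\frac{\log N}{D\log\log N}\Big)\right)$$
for all $1\le D\le N$. In particular, the $O(D)$ amortized bound can be made worst-case exactly when $D=\Omega(\log N/\log\log N)$.

The lower bound is unconditional and holds for randomized algorithms in the cell-probe model. It shows that the costs of predecessor searches in $D$ successively loaded lists add up, even though all the searches are for the same key. The matching algorithm is deterministic and retains the $O(D)$ amortized bound.

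**Keywords** Dynamic programming · Monge property · Cell-probe lower bounds

## 1 Introduction

Let $v_1<v_2<\cdots<v_N$ be the positions of users with positive weights $w_1,\ldots,w_N$. Servers are placed at users, and there is always one at $v_1$. Each user pays its weight times its distance to the nearest server at or to the left of it. Let $H(d,n)$ be the least total cost for the first $n$ users with at most $d$ servers besides $v_1$. Then
$$H(d,n)=\min_{0\le j<n}\Big(H(d-1,j)+\sum_{l=j+1}^{n}w_l(v_l-v_{j+1})\Big),\tag{1}$$
where $H(d,0)=0$. In the *one-sided online $D$-median problem*, the pair $(v_n,w_n)$ arrives at step $n$, and we must output $\mathcal H_n=(H(1,n),\ldots,H(D,n))$ before the next arrival.

This is the first application that Bar-Noy, Golin and Zhang [5] give of their online Monge speedup. For each *layer* $d$, their algorithm maintains an envelope of lines in $O(1)$ amortized and $O(\log N)$ worst-case time per step. The resulting amortized bound of $O(D)$ equals the size of the output. The worst-case bound of $O(D\log N)$ leaves two questions. How fast can one layer be searched? And since all layers are searched at the same point, can they share one search? We answer both for integer inputs.

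The rest of this section fixes the model and states the results. Section 2 gives background. Section 3 proves a lower bound for searching several lists, and Sect. 4 applies it to $D$-medians. Section 5 gives the matching algorithm, and Sect. 6 lists open problems.

### 1.1 Definition of the Model

In the *cell-probe model*, memory consists of $\omega$-bit cells with $\omega$-bit addresses, and its initial contents are fixed. Everything that an algorithm retains between steps is kept in this memory. The time of a step is the number of cells read or written, plus the number of values output. All other computation is free, so lower bounds in this model apply to the word RAM.

Our algorithm runs on the word RAM with multiplication and zero-initialized memory. Logarithms are to base 2.

### 1.2 The Results

For $1\le D\le N$, put
$$t^*(D,N)=D\log\Big(2+\frac{\log N}{D\log\log N}\Big).$$

**Theorem 1** *Let the word size be $(\log N)^{O(1)}$. Every cell-probe algorithm that outputs $\mathcal H_n$ after each of at most $N$ arrivals has worst-case time $\Omega(t^*(D,N))$ per arrival. This holds even if all positions and weights are integers in $[1,N]$ and the algorithm may err with probability $1/3$ at each step.*

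**Theorem 2** *Let positions and weights be integers bounded by $N^{O(1)}$. On a word RAM with $\Theta(\log N)$-bit words and $N^{O(1)}$ addresses, a deterministic algorithm outputs each $\mathcal H_n$ in $O(t^*(D,N))$ worst-case and $O(D)$ amortized time.*

For fixed $\varepsilon>0$ and $D\le(\log N)^{1-\varepsilon}$, the optimal time is thus $\Theta(D\log\log N)$, and sharing work among the layers saves at most a constant factor. For $D\ge\log N/\log\log N$, it is $\Theta(D)$.

Theorem 1 comes from a lower bound for the following problem.

**Definition 3** In the *$D$-list problem*, lists $1,\ldots,D$ are loaded in this order. Each is a sorted list of distinct $\Lambda$-bit keys, and each key carries a $T$-bit label. A *search* is then given a $\Lambda$-bit integer $\xi$. For every list, it must return the label of the largest key that is at most $\xi$. We only consider searches for which these keys exist.

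**Theorem 4** *Let $\omega$ be sufficiently large, $D\ge1$ and $1\le T\le\log\omega$. Let $\Lambda=10D\ell$, where $\ell=\Theta(4^T\log\omega)$ is defined in* (3). *Suppose that a cell-probe algorithm with word size $\omega$*

1. *loads a list of $m$ keys with at most $\omega m$ probes, and*
2. *answers a search with at most $t\le\omega$ probes and error probability at most $1/10$.*

*Then $t\ge DT/8$.*

## 2 More Background

### 2.1 Envelopes and Layers

Woeginger [18] solved the offline problem in $O(DN)$ time with the SMAWK algorithm [2]. The single value $H(D,N)$ is a fixed-link shortest path in a Monge graph, for which Chi and Lian [8] give an $O(N\log N)$ algorithm. The online problem on an undirected line is treated in [9].

We write the envelopes of [5] in maximization form. Put $x_n=\sum_{l\le n}w_l$, $y_j=v_{j+1}$ and $F_d(n)=\sum_{l\le n}w_lv_l-H(d,n)$. Then (1) becomes
$$F_d(n)=\max_{0\le j<n}L_{d,j}(x_n),\qquad L_{d,j}(x)=F_{d-1}(j)+y_j(x-x_j),\tag{2}$$
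with $F_0(n)=y_0x_n$. We call $j$ a *column*. For an interval $B$ of columns, let $L_{d,B}=\max_{j\in B}L_{d,j}$. The next lemma follows from the usual path-swapping argument; see [3].

**Lemma 5** *If $B$ lies to the left of $B'$, then $L_{d,B'}(x)-L_{d,B}(x)$ is nondecreasing in both $x$ and $d$.*

*Proof* Monotonicity in $x$ holds because the slopes $y_j$ increase.

By (2), $F_d(n)$ is the maximum of $\sum_k y_{j_k}(x_{j_{k+1}}-x_{j_k})$ over chains $0=j_0\le\cdots\le j_{d+1}=n$. Let $n<n'$, and take optimal chains $(a_k)$ for $F_{d+1}(n)$ and $(b_k)$ for $F_d(n')$. The least $i\ge1$ with $a_{i+1}\le b_i$ satisfies $b_{i-1}\le a_i\le a_{i+1}\le b_i$. Replace the two chains by
$$(a_0,\ldots,a_i,b_i,\ldots,b_{d+1})\quad\text{and}\quad(b_0,\ldots,b_{i-1},a_{i+1},\ldots,a_{d+2}).$$
Their total value grows by $(y_{a_i}-y_{b_{i-1}})(x_{b_i}-x_{a_{i+1}})\ge0$. Hence $F_{d+1}(n)-F_d(n)$ is nondecreasing in $n$.

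So when $d$ increases by one, every line of $B'$ rises at least as much as every line of $B$. The lemma follows. □

### 2.2 Earlier Work on Searching

Lower bounds for predecessor search in one list go back to Ajtai [4]; see also Beame and Fich [6]. Pătraşcu and Thorup [14, 15] proved that the $O(\log\log N)$ bound of van Emde Boas [17] is optimal for a polynomial universe and near-linear space. Applied to one layer of our problem, their result gives only $\Omega(D+\log\log N)$.

For static lists, fractional cascading [7] reduces $D$ searches for one key to a single search plus $O(D)$ work. Any stronger lower bound must therefore use the order in which the lists arrive. Dynamic fractional cascading pays $O(\log\log N)$ per list [13], and Afshani [1] proved a lower bound for it on pointer machines. We know of no earlier cell-probe bound that adds the predecessor bound over the lists.

Our proof uses the epochs of Fredman and Saks [10]. Larsen [12] earlier combined epochs with cell sampling. Within one epoch we adapt the cell-probe elimination of [14, 15], from which we take the recursive halving of keys and the choice between publishing a few cells and publishing a random sample.

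These tools do not directly give a sum over epochs. A predecessor search learns something when it finds that a cell was *not* written in an epoch, and one probe reveals this for many epochs at once. We therefore charge a probe according to how likely its cell is to be read, rather than to the epoch that wrote it. The additions here are a single-list bound for this way of charging (Lemma 7) and a system of random shifts that makes the charges disjoint (Sect. 3.3).

## 3 The Main Lower Bound

### 3.1 Random Forests

Put $\beta=6\lceil\log\omega\rceil$. For $0\le r<T$, define
$$b_r=6\beta\,4^{T-1-r},\qquad \ell_T=0,\qquad \ell_r=2(b_r+\ell_{r+1}),\qquad \ell=\ell_0.\tag{3}$$
Then
$$3\beta4^T\le\ell\le6\beta4^T,\qquad \sum_r b_r\le\ell/2,\qquad \sum_{j>r}b_j\le b_r/3.\tag{4}$$

**Definition 6** A *random forest* has $K$ trees of depth $T$. A node of depth $r<T$ has $2^{b_r}$ children, named by $b_r$-bit strings. It also has a *type* in $\{1,2\}$ and a *secret* $\pi\in\{0,1\}^{\ell_r/2}$. All types and secrets are independent and uniform. The *label* of a leaf is the sequence of the $T$ types above it.

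To *draw* an $\ell_r$-bit string $z$ from a node of depth $r<T$, choose a child $c$ uniformly, draw $z'$ from that child, and choose a uniform *filler* $f\in\{0,1\}^{\ell_r/2}$. The result is the concatenation
$$z=\begin{cases}c\,z'f&\text{if the node has type 1},\\ \pi\,c\,z'&\text{if the node has type 2}.\end{cases}$$
A leaf yields the empty string.

Let $K_r=K2^{b_0+\cdots+b_{r-1}}$ be the number of nodes of depth $r$. Two properties follow by induction on the height.

**(P1)** The draws from a root that reach a given leaf yield exactly the $\ell$-bit extensions of one string, the *stem* of the leaf. Within a tree, no stem is a prefix of another.

**(P2)** Let $z$ be drawn from a node of depth $r<T$, and let $\tau$ be the node's type. Averaged over the node's random subtree, $(\tau,z)$ is uniform on $\{1,2\}\times\{0,1\}^{\ell_r}$.

### 3.2 One List

A *query* is a triple $(u,z,e)$. Here $u$ is a uniform root, $z$ is drawn from $u$, and $e$ is an auxiliary random variable independent of everything else. The correct answer is the label of the leaf reached.

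Suppose that each forest determines an *advice* string of at most $K2^{-\beta}$ bits, and a memory in which all but at most $\omega K_T$ cells hold a special *blank* symbol. A *decoder* is a deterministic procedure that receives the advice and a query, reads at most $\omega$ cells, and outputs a label.

For a given forest, call a cell *popular* if a random query makes the decoder read it with probability at least $2^{-7\ell}/K$. Popular cells may be blank.

**Lemma 7** *If the decoder errs with probability $\delta$, over the forest and the query, then the expected number of distinct popular cells that it reads is at least $(1/4-\delta)T$.*

The proof occupies the rest of Sect. 3.2. We expose cells in $T$ rounds. Each round will, with constant probability, expose a new popular cell that the query reads.

#### 3.2.1 Exposing Cells

An *$r$-triple* $(\nu,z,s)$ consists of a node $\nu$ of depth $r$, a string $z\in\{0,1\}^{\ell_r}$, and a value $s$ specifying $e$ and the fillers at depths below $r$, meaning depths $0,\ldots,r-1$. Together with the types and secrets at those depths, it determines a query. Once the types and secrets at depth $r$ are known, each $(r+1)$-triple determines a *parent* $r$-triple by Definition 6.

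The random query has an $r$-triple for every $r$, which we call the *true* one. In the *reference distribution* on $r$-triples, the three components are independent, $\nu$ and $z$ are uniform, and $s$ has its true distribution. For any fixed forest, the true $r$-triple has density at most $2^\ell$ with respect to the reference distribution.

Let $m_r=2^{b_r/2}$. Let $R_r$ contain each address independently with probability $1/m_r$. These sets are independent of each other, of the forest and of the query.

The information $\Pi_r$ available before round $r$ consists of the advice, the types and secrets at depths $0,\ldots,r-1$, the sets $R_0,\ldots,R_{r-1}$, and the contents of the cells exposed so far. We also maintain a nonnegative weight $\rho_r$ on $r$-triples, determined by $\Pi_r$. Initially no cell is exposed and $\rho_0=1$.

The following notions depend only on $\Pi_r$.

* The *dry run* of an $r$-triple is the run of the decoder on its query when every unexposed cell is taken to be blank.
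* $V_r$ is the set of unexposed cells that dry runs read with reference probability at least $2^{-4\ell}/K$. Thus $|V_r|\le\omega K2^{4\ell}$.
* The *target* of an $r$-triple is the first cell of $V_r$ read by its dry run, if there is one.
* Write $z=z^1z^2$ with halves of equal length. For fixed $(\nu,z^1)$, let $M=\mathbb E_{z^2,s}\,\rho_r(\nu,z^1z^2,s)$, with $z^2$ uniform. Let $M_a$ be the contribution to $M$ of the triples with target $a$. The cell $a$ is *heavy* for $(\nu,z^1)$ if $M_a>M/m_r$, and *light* otherwise. At most $m_r$ cells are heavy for $(\nu,z^1)$.
* The *guess* of an $r$-triple is 1 if its target is light and 2 if its target is heavy. If it has no target, its guess is the opposite of the type that its dry run reports for depth $r$.

Round $r$ reveals the types and secrets at depth $r$ and exposes all cells of $R_r$. For every node $\nu$ of depth $r$ with type 2 and secret $\pi$, it also exposes the cells that are heavy for $(\nu,\pi)$.

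Each $(r+1)$-triple inherits the weight of its parent, with one exception. If the parent's node has type 1 and the parent has a light target $a$, then the weight is multiplied by $m_r\mathbf 1[a\in R_r]$.

For a fixed forest and a fixed draw of the query, the weights of the true triples form a martingale with mean 1. Let $\widetilde{\Pr}$ be the probability measure whose density is the final true weight $\rho_T$. It has the following properties:

1. The forest and the query have their original joint distribution.
2. $\widetilde{\Pr}(A)\le2^\ell\Pr(A)$ for every event $A$, since $\prod_r m_r\le2^\ell$.
3. Let $E_r$ be the event that the guess of the true $r$-triple equals the type of its node. If $E_r$ holds and that triple has a target, then $\widetilde{\Pr}$-almost surely the target is exposed in round $r$.

For the third property, a heavy target at a node of type 2 is exposed explicitly, because $z^1$ is the node's secret. A light target at a node of type 1 lies in $R_r$ unless the weight becomes zero.

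#### 3.2.2 The Guess Is Often Right

We claim that
$$\widetilde{\Pr}(E_r)\ge 3/8-O(1/\omega).\tag{5}$$
Let $(\nu,z,s)$ be the true $r$-triple, and let $\tau$ be the type of $\nu$.

First we bound what $\Pi_r$ reveals. The $K_r$ subtrees rooted at depth $r$ are mutually independent. They are also independent of the types and secrets above them and of the sets $R_j$. Given these types, secrets and sets, we can encode $\Pi_r$ by writing the advice and then, for each round $j<r$, two lists. The first gives the contents of the exposed heavy cells, whose addresses are already determined. The second gives the addresses and contents of the nonblank cells of $R_j$. The expected length is
$$O\Big(K2^{-\beta}+\sum_{j<r}\big(\omega K_jm_j+\omega^2K_T/m_j\big)\Big)=O(\omega^22^{-\beta}K_r),$$
because (3) and (4) bound both $K_jm_j$ and $K_T/m_j$ by $2^{-\beta}K_{j+1}$.

By independence, the mutual information between $\Pi_r$ and one subtree is $O(\omega^22^{-\beta})=O(\omega^{-4})$ on average over the subtrees. The node $\nu$ is uniform and independent of the forest and $\Pi_r$. The pair $(\tau,z)$ is obtained from its subtree with independent random choices. So by (P2) and Pinsker's inequality, the distribution of $(\Pi_r,\nu,\tau,z)$ is within total variation distance $\epsilon=O(\omega^{-2})$ of the *ideal* distribution, in which $(\tau,z)$ is uniform and independent of $(\Pi_r,\nu)$.

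Next we control the weights. Let $\mu_r=\mathbb E_s\,\rho_r(\nu,z,s)$, which is a function of $(\Pi_r,\nu,z)$. Since $s$ is independent of these, $\mathbb E\mu_r=1$. We show that $\mathbb E\mu_r^2\le2^r$.

Condition on the forest, on $R_0,\ldots,R_{r-1}$, and on the node and string of the true $(r+1)$-triple. If $\tau=2$, then $\mu_{r+1}=\mu_r$. If $\tau=1$, then $(\nu,z^1)$ is fixed and $z^2$ is a uniform filler, so $\mu_r$ has conditional mean $M$. As a function of $R_r$, the variable $\mu_{r+1}$ also has mean $M$, and its variance is at most
$$\sum_{a\text{ light}}m_rM_a^2\le M^2.$$
Its conditional second moment is therefore at most $2M^2$, which is at most twice that of $\mu_r$. The bound follows by induction.

Finally, let
$$\phi(\Pi_r,\nu,\tau,z)=\mathbb E_s\big[\rho_r(\nu,z,s)\,\mathbf 1[\text{the guess of }(\nu,z,s)\text{ is }\tau]\big].$$
The martingale property gives $\widetilde{\Pr}(E_r)=\mathbb E\phi$. The values of $\phi$ at $\tau=1$ and $\tau=2$ sum to $\mu_r$.

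Put $C=2^{r+2}\le4\omega$ and $\chi=\mathbf 1[\mu_r\le C]$. Both $\phi\chi$ and $\mu_r\chi$ lie in $[0,C]$. Under the ideal distribution, the mean of the first is half the mean of the second. Hence
$$\mathbb E\phi\ \ge\ \tfrac12\mathbb E[\mu_r\chi]-\tfrac32C\epsilon\ \ge\ \tfrac12\big(1-\mathbb E\mu_r^2/C\big)-\tfrac32C\epsilon\ \ge\ \tfrac38-O(1/\omega).$$
This proves (5).

#### 3.2.3 Counting Popular Cells

We exclude two bad events in round $r$.

The first is that the dry run of the true triple reads an unexposed nonblank cell outside $V_r$. There are at most $\omega K_T\le K2^\ell$ nonblank cells. So, given the forest and $\Pi_r$, this event has probability at most $2^\ell\cdot K2^\ell\cdot2^{-4\ell}/K=2^{-2\ell}$.

The second is that the real run reads a cell of $V_r$ that is not popular. Given the forest and $\Pi_r$, its probability is at most $|V_r|2^{-7\ell}/K\le2^{-2\ell}$.

Under $\widetilde{\Pr}$, each bad event thus has probability at most $2^{-\ell}$. By (5), for large $\omega$, there is $\widetilde{\Pr}$-probability at least $1/4-\delta$ that $E_r$ holds, the decoder is correct, and neither bad event occurs. Call round $r$ *successful* in this case.

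In a successful round, the real run agrees with the dry run until the target is read. There must be a target. Otherwise the two runs would agree throughout, and $E_r$ would say that the output is wrong. The real run therefore reads the target, and the target is popular.

The target is unexposed before the round and exposed after it, so different successful rounds have different targets. Under $\widetilde{\Pr}$, the expected number of distinct popular cells read is thus at least $(1/4-\delta)T$. This number depends only on the forest and the query, so it has the same expectation under the original measure. Lemma 7 follows. □

### 3.3 Adding Over the Lists

*Proof of Theorem 4* Let *epoch* $i$ be the loading of list $D+1-i$, so that epoch 1 is the most recent. A search key has the form
$$\xi=p_1\,\xi_1\,p_2\,\xi_2\cdots p_D\,\xi_D,\qquad |p_i|=9\ell,\quad|\xi_i|=\ell.$$

For each $i$, independently choose a random forest $\mathcal F_i$ and a uniform *shift* $\sigma_i\in\{0,1\}^\ell$. The roots of $\mathcal F_i$ are all strings $u$ of the form $p_1\xi_1\cdots p_i$. Their number is $K^{(i)}=2^{(10i-1)\ell}$.

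Each leaf of $\mathcal F_i$ contributes one key to epoch $i$, carrying the leaf's label. The key consists of the root $u$, then the leaf's stem XORed with the equally long prefix of $\sigma_i$, and then zeros.

We generate $\xi$ from left to right. Choose $p_i$ uniformly, draw $z_i$ from the root $u_i=p_1\xi_1\cdots p_i$ of $\mathcal F_i$, and set $\xi_i=z_i\oplus\sigma_i$. By (P1), the predecessor of $\xi$ in epoch $i$ is the key of the leaf reached by this draw.

Fix the algorithm's random bits so that its error on this distribution is at most $1/10$. We may assume that the search does not write, since it can remember its own writes.

Let $W_i$ be the set of cells written in epoch $i$. Let $P_i$ be the set of cells that the search reads with probability at least $2^{-7\ell}/K^{(i)}$, conditioned on all the forests and on $\sigma_i,\ldots,\sigma_D$. This probability averages over the more recent shifts as well as over $\xi$. Both sets, and the whole memory at the end of epoch $i$, are determined by the forests and $\sigma_i,\ldots,\sigma_D$. Also,
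$$|P_i\cup W_i|=O(\omega2^{7\ell}K^{(i)}).$$

We show that the search reads, in expectation, at least $T/8$ distinct cells of
$$P_i\setminus(P_1\cup\cdots\cup P_{i-1}).\tag{6}$$
These $D$ sets are disjoint, so this will prove the theorem.

Fix $i$, all forests other than $\mathcal F_i$, and the shifts $\sigma_i,\ldots,\sigma_D$. We build a decoder for $\mathcal F_i$.

*The query.* Since $\sigma_1,\ldots,\sigma_{i-1}$ are uniform, $u_i$ is a uniform root independent of $\mathcal F_i$. Given $(u_i,z_i)$, the joint distribution of $\sigma_1,\ldots,\sigma_{i-1}$ and $\xi$ does not depend on $\mathcal F_i$. The decoder can therefore generate them from $(u_i,z_i)$ and an independent variable $e$.

*The memory.* The cells of $W_i$ hold their contents at the end of epoch $i$, and all other cells are blank. The bound on loading time gives the required bound on the number of nonblank cells.

*The advice.* For every $j<i$ and every value of $(\sigma_j,\ldots,\sigma_{i-1})$, the advice contains a table of the cells of $P_j\cup W_j$, with their contents at the end of epoch $j$. Its length is
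$$\sum_{j<i}2^{(i-j)\ell}\cdot O(\omega^22^{7\ell}K^{(j)})=O(\omega^22^{7\ell}K^{(i)})\sum_{j<i}2^{-9(i-j)\ell}\le K^{(i)}2^{-\beta}.$$

*The decoder.* For each $j<i$, it selects the table matching the shifts that it generated. It then simulates the search. If a requested cell occurs in a selected table, it uses the table with the least such $j$. That content is current, because no more recent epoch wrote the cell. Otherwise it reads its own memory. If it finds a blank, it uses the cell's content from before epoch $i$, which has been fixed. It outputs the label reported for epoch $i$.

The simulation is exact. Every cell read by the decoder is read by the search and lies outside $P_1\cup\cdots\cup P_{i-1}$. Every cell popular for the decoder lies in $P_i$. Apply Lemma 7 and average over what was fixed. The expected number of cells read from (6) is at least $(1/4-1/10)T\ge T/8$. □

## 4 Application to D-Medians

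We now encode list $d$ in a cluster of users, in such a way that layer $d$ searches that cluster.

**Lemma 8** *Let $U=2^\Lambda$ be sufficiently large, with $U\ge\max(32^D,2^{T+1})$. The $D$-list problem reduces to the one-sided online $D$-median problem with integer positions and weights in $[1,U^{11}]$. After one fixed initial arrival, loading $m$ keys takes $m+1$ arrivals, and the search takes two arrivals.*

*Proof* Let $Y=U^4$. For $1\le d\le D$, put $\Delta_d=2^{d-1}Y$ and $Z_d=8^{D-d}Y$, and let $Z_{D+1}=0$. The initial user has position $Y$ and weight 1.

Let list $d$ have keys $\kappa_1<\cdots<\kappa_m$ and labels $\lambda_1,\ldots,\lambda_m\in[0,2^T)$. Define
$$\eta_0=0,\qquad \eta_k=k2^T+\lambda_k,$$
$$c_0=\Delta_dZ_d,\qquad c_k=c_{k-1}-(\eta_k-\eta_{k-1})\kappa_k,\qquad z_k=\frac{c_k}{\Delta_d+\eta_k}.$$
The integers $\eta_k$ increase and are at most $U^2$. Consequently
$$0\le Z_d-z_k\le8^DU^2+1,\qquad z_{k-1}-z_k\ge \frac{z_k}{\Delta_d+\eta_{k-1}}\ge2^{-D-1}.$$

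Cluster $d$ has users $k=0,\ldots,m$. User $k$ has position $2^dY+\eta_k$ and weight $z_k-z_{k+1}$, where $z_{m+1}=Z_{d+1}$. The cluster depends only on list $d$. Once all clusters have arrived, the total weight at or to the right of user $k$ is $z_k$.

The search adds users at $2^{D+1}Y$ and $2^{D+1}Y+1$, with weights $\xi+1/3$ and $1/3$. After either arrival, let $\zeta\in\{\xi+1/3,\xi+2/3\}$ be the total weight that the search has added.

The functions $g_k(\zeta)=(\Delta_d+\eta_k)(z_k+\zeta)$ satisfy, for every real argument,
$$g_k(\zeta)-g_{k-1}(\zeta)=(\eta_k-\eta_{k-1})(\zeta-\kappa_k).\tag{7}$$

To make the weights integral, round each $z_k$ to a multiple of $1/(3U^5)$ and then multiply all weights by $3U^5$. They remain positive and are at most $U^{11}$. We analyze the instance before this multiplication. Rounding changes each $g_k$ by $o(1)$ as $U\to\infty$. We use (7) only where its right side has absolute value at least $1/3$, so its sign is unaffected.

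*Which clusters get servers.* To a user at position $y$, with total weight $z$ at or to the right of it, associate the rectangle $[0,z]\times[Y,y]$. The saving achieved by a set of servers, compared with using $v_1$ alone, is the area of the union of their rectangles.

Replace every rectangle of cluster $c$ by $[0,Z_c]\times[Y,2^cY]$, and those of the two search users by the empty set. This changes the area of any union of at most $D$ rectangles by $O(D16^DU^2Y)=o(Y^2)$.

Put $A_c=2^cYZ_c$, so that $A_c\ge Y^2$ and $A_{c+1}=A_c/4$ for $c<D$. The new rectangle of cluster $c$ has area at most $A_c$. At least $\frac12\cdot\frac78A_c=\frac7{16}A_c$ of it is covered by no other cluster's new rectangle.

Suppose that a solution with at most $d$ servers misses a cluster $c\le d$. Then it has an unused server, two servers in one cluster, a server at a search user, or a server in a cluster beyond $d$. Moving such a server to cluster $c$ gains at least $(\frac7{16}-\frac14)A_c-o(Y^2)>0$. So every optimal solution has exactly one server in each of the clusters $1,\ldots,d$.

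*Which users get servers.* We show by induction that each cluster $c<d$ has its server at user 0. Suppose that the preceding server is at $2^{c-1}Y$. Let $z'+\zeta$ be the total weight at or to the right of the following server; then $z'\ge1$. As a function of the user $k$ chosen in cluster $c$, the saving is $g_k(-z')$ plus a constant, where $g_k$ belongs to cluster $c$. By (7), this is largest only at $k=0$.

In cluster $d$, the saving is then $g_k(\zeta)$ plus a constant. By (7), its unique maximum is at the last $k$ with $\kappa_k\le\xi$, for both values of $\zeta$.

The optimal servers are thus the same after the two search arrivals. The two reported costs for layer $d$ differ by the weight of the last user times its distance from $2^dY+\eta_k$. This determines $\eta_k$, and hence $\lambda_k$, for every $d$. □

*Proof of Theorem 1* Writing the output takes time $D$. This proves the theorem when $\log N/(D\log\log N)$ is bounded by a constant, so assume that this ratio is large.

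Taking the majority of a constant number of independent copies reduces the error per step to $1/20$. Let $t$ be the resulting worst-case time. We may assume $t\le\log N$, because $t^*(D,N)=O(\log N)$ in the present range. Choose $\omega=(\log N)^{O(1)}$ to be at least $2\log N$ and large enough to hold the words and addresses of all copies.

Let $T$ be the largest integer with $660\beta D4^T\le\log N$. Then $1\le T\le\log\omega$ and
$$T=\tfrac12\log\frac{\log N}{D\log\log N}-O(1).$$
By (4), $U=2^{10D\ell}$ satisfies $U^{11}\le N$ and the hypotheses of Lemma 8. The reduction uses at most $D(U+1)+3\le N$ users.

It loads $m$ keys with at most $(m+1)t\le\omega m$ probes, and searches with at most $2t\le\omega$ probes and error at most $1/10$. Theorem 4 gives $2t\ge DT/8$. □

## 5 A Matching Algorithm

In this section $\omega=\Theta(\log N)$. We use three published tools.

1. SMAWK [2] finds all row minima of an $a\times b$ Monge matrix with $O(a+b)$ operations and entry evaluations.
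2. A set of $\omega^{O(1)}$ word-size integers supports insertion and rank queries in constant time [16].
3. The most significant set bit of a word can be found in constant time [11].

We split the columns in (2) into an *old* prefix and a short *young* suffix, and maximize over each separately.

### 5.1 The Young Columns

Let $q=\lceil\sqrt\omega\rceil$ and $s=q^8$. For $0\le k\le8$, a *block of level $k$* is an aligned interval of $q^k$ columns. Blocks of level 8 are called *large*.

Once all columns of a block $B$ have arrived, we use the next $|B|$ steps to compute its upper envelope in every layer. We store each envelope's breakpoints, rounded up to integers, in the structure of [16]. The slopes are sorted, so this takes $O(D|B|)$ time. The block is then *ready*, and $L_{d,B}(x)$ can be evaluated in constant time at any integer $x$. Single columns are always ready. All this work costs $O(D)$ per step.

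During the $s$ steps after a large block becomes ready, it is added to the old prefix as described in Sect. 5.2. The young columns therefore meet $O(1)$ large blocks, and they can be partitioned into $O(q)$ ready blocks.

If $D\ge q$, apply SMAWK to the matrix $-L_{d,B}(x_n)$, where $B$ ranges over this partition. The matrix is Monge by Lemma 5, so this takes $O(D+q)=O(D)$ time.

If $D<q$, run the envelope algorithm of [5] separately for each layer and each young large block. The slopes are given explicitly. This takes $O(D)$ amortized and $O(D\log s)$ worst-case time. For $D<q$ we have $D\log s=O(t^*(D,N))$.

### 5.2 The Old Columns

Let $b=2^{\lceil\log\omega\rceil}$. Choose $h=\Theta(\log N/\log\log N)$ so that every $x_n$ is less than $b^h$. We use the complete $b$-ary tree of height $h$ over $[0,b^h)$, and identify each node with its interval.

Layer $d$ keeps a stack of pairs (key, large block) in an array, with increasing keys. The invariant is that the last key at most $x$ names a block attaining the maximum of $L_{d,j}(x)$ over the old columns.

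To add a large block $B$, find the least integer $\theta_d\in[0,b^h)$ at which $L_{d,B}$ is at least the old envelope. Put $\theta_d=\infty$ if there is none, and $\theta_d=0$ for the first block. If $\theta_d$ is finite, truncate the stack to the keys less than $\theta_d$ and push $(\theta_d,B)$. By Lemma 5, this preserves the invariant, binary searches perform it in $O(\omega^2)$ time per layer, and
$$\theta_1\ge\theta_2\ge\cdots\ge\theta_D.\tag{8}$$

If $D\le h$, the layers form one *group*. Otherwise divide them into groups of $\Theta(h)$ consecutive layers, with at most $h$ in each. Every group has its own copy of the tree.

Say that a layer *occupies* a node if its stack has a key in that node. After the pushes for $B$, we *refresh* every internal node containing a key just pushed by the group. For each layer of the group, a refresh records:

* whether the layer occupies the node, as one bit of a mask;
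* if so, the stack position of one of its keys in the node;
* for each child, the number of its keys that are at most the child's left endpoint.

Using binary searches, the refreshes cost $O(h^2b\omega)=O(s)$ per pushed key. Adding a block therefore takes $O(Ds)$ time, which we spread over $s$ steps. We keep two copies of the structure and update them one after the other, so that searches always have a consistent copy.

Truncations can make the records out of date. The next lemma shows that they remain usable.

**Lemma 9** *Fix a group and an internal node $\nu$.*

1. *We can test in constant time whether a layer occupies $\nu$. If it does, its records at $\nu$ are correct.*
2. *The layers occupying $\nu$ form an initial segment of the layers in its mask.*

*Proof* A node that was never refreshed is unoccupied and has an empty mask. Otherwise, no key has been pushed inside $\nu$ since its last refresh.

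If a layer has since pushed a key to the left of $\nu$, it no longer occupies $\nu$. If it has not, its keys in and to the left of $\nu$ are unchanged. So it suffices to check the mask bit and whether the recorded position is still on the stack and holds a key in $\nu$.

By (8), whenever one layer pushes a key to the left of $\nu$, all higher layers do too. This gives the second statement. □

### 5.3 Running Time

*Proof of Theorem 2* It remains to find the rank of $x_n$ in every stack, once there is an old block. Take a group of $D'\le h$ layers. For each layer we seek the deepest internal node that it occupies on the path to $x_n$. The next node on the path is unoccupied or is a leaf, so its recorded count is the required rank.

Walk down the path in jumps of $\lceil h/D'\rceil$ levels, ending at the last internal node. Maintain a mask $Z$ of the layers that occupy the current node. At the root, $Z$ contains every layer.

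At each new node, intersect $Z$ with the recorded mask. Then repeatedly remove the highest member of $Z$ until that member passes the occupancy test or $Z$ is empty. By Lemma 9, the resulting set is correct. There are $O(D')$ jumps and each layer leaves $Z$ at most once, so the walk takes $O(D')$ time.

When a layer leaves $Z$, its deepest occupied node lies within the last jump. A binary search over the depths, as in [17], finds it in $O(\log(2+h/D'))$ time. Summing over all layers and groups gives $O(t^*(D,N))$.

For the amortized bound, also keep each layer's previous rank, clipped whenever its stack is truncated. Since $x_n$ increases, scanning forward from these ranks costs $O(D)$ per step plus $O(1)$ per push. Following [5], we interleave this scan with the tree search and stop when either finishes.

The ranks identify one ready block per layer, which we evaluate in constant time. Together with Sect. 5.1, this gives all $F_d(n)$, and hence $\mathcal H_n$, within both bounds. □

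## 6 Open Problems

We have determined the worst-case time needed to maintain all of $\mathcal H_n$ for polynomially bounded integer inputs. The reduction in Sect. 4 uses every one of the $D$ reported costs. What is the optimal worst-case time if only $H(D,n)$ must be reported?

Our algorithm also relies on integer inputs and a polynomial address space. Can its bound be achieved deterministically in $O(DN)$ space? For real inputs, with only arithmetic operations and comparisons on them, is $O(D+\log N)$ worst-case time per arrival possible?
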